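# ON CONVEX VECTOR FUNCTIONS WITH SINGLE-VALUED CONJUGATE MAPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conjugate of a convex vector function $f:R^n\to R^m$, defined by the Pareto-supremum, is in general set-valued. We determine when it is single-valued on the relative interior of the convex hull of the derivatives of $f$. No supremum is assumed to be attained. The ordering cone is a smooth cone with $m\ge3$ or a semidefinite cone, and a superlinear growth condition is imposed on an open set of extreme scalarizations of $f$. The conjugate is then single-valued exactly when $f$ is a quadratic map plus scalar convex functions times fixed vectors, and these terms depend on independent variables in a dense set of extreme scalarizations. Under growth of order greater than $4/3$, the result holds for a larger class of cones. For a smooth cone, such a conjugate can fail to be attained if and only if the dual cone is spectrahedral. We also obtain strong duality for a family of location problems, and show that the classification fails for a polyhedral cone.

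## 1. INTRODUCTION

The conjugate of a scalar convex function is again a convex function. For an order given by a closed, convex and pointed cone $C\subseteq R^m$, Tan and Tinh [1] defined the conjugate of a vector function $f$ by
$$f^*(A)=\operatorname{Sup}\{Ax-f(x):x\in R^n\},\qquad A\in L(R^n,R^m),$$
where Sup is the set of minimal upper bounds. They proved weak duality and a Fenchel–Moreau theorem, which was developed further in [2]. But $f^*$ is set-valued, so conjugation leads out of the class of vector functions. The value $f^*(A)$, when nonempty, is known to be a single point in three situations:

- (i) the order is a lattice order, as in [3], [4];
- (ii) the supremum is attained, that is, $A$ is a subgradient [1, Proposition 3.6];
- (iii) $f$ is quadratic and one can complete the square, as for shorted operators [5].

Outside lattices, least upper bounds are exceptional. For instance, two Hermitian matrices have one only if they are comparable [6].

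We ask which convex vector functions have a conjugate that is again a function. We require this only on $E(f)$, the relative interior of the convex hull of the derivatives of $f$. In the scalar case this set is $\operatorname{ri}\operatorname{dom}f^*$.

The list above does not contain all the answers. In the semidefinite order on $2\times2$ matrices, the conjugate of
$$f(x)=xx^T+x_1^4I,\qquad x\in R^2,$$
is single-valued on the three-dimensional space $E(f)$, although the supremum is attained only on a surface in that space.

Our main result, Theorem 4.5, concerns smooth cones with $m\ge 3$ and semidefinite cones. Let $f$ be convex on all of $R^n$. Assume that $\xi f$ is superlinear, apart from directions along which it is affine, for an open set of extreme functionals $\xi$ of the dual cone. Then $f^*$ is single-valued on $E(f)$ if and only if
$$f(x)=z_0+A_0x+Q(x,x)+\sum_jh_j(\pi_jx)\,c_j,$$
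where the $h_j$ are scalar convex functions and, for a dense set of extreme $\xi$, the nonaffine terms of $\xi f$ are convex and depend on independent variables. The condition is sufficient for every cone with nonempty interior, and it covers both lattice orders and quadratic maps. Under growth of order greater than $4/3$, necessity extends to further cones, including those of copositive matrices and of nonnegative forms. We are not aware of an earlier classification of this kind.

Several tools come from other subjects. Lemma 2.2 is a form of the order density of the functional representation studied in [7]. The elimination by differentiation in Lemma 4.3 goes back to Abel, and is familiar from characterizations of the normal law [8]. Lemma 3.2 is a convex, nonsmooth case of the equation $\nabla p=M\nabla u$ solved by Jodeit and Olver [9]. Its proof uses the computation showing that the centre of a cubic form is commutative [10].

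Section 2 scalarizes ideal suprema and proves sufficiency. Section 3 collects facts about scalar convex functions, and Section 4 proves the classification. Section 5 treats attainment and shows that hypotheses on both the cone and the growth are needed. Section 6 gives an application to duality.

## 2. IDEAL SUPREMA AND SEPARABLE FUNCTIONS

Throughout, $X=R^n$, and $C\subseteq R^m$ is a closed, convex and pointed cone with an interior point $e$. We write $z\preceq z'$ if $z'-z\in C$. Let $C'$ be the dual cone, let
$$B=\{\xi\in C':\xi(e)=1\},$$
and let $\Xi$ be the closure of the set of extreme points of $B$. Openness and density of subsets of $\Xi$ are relative to $\Xi$. A vector lies in $C$ if and only if all functionals in some dense subset of $\Xi$ are nonnegative on it.

A function $f:X\to R^m$ is convex if $\xi f$ is convex for every $\xi\in C'$. It is then locally Lipschitz and differentiable almost everywhere. Put
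$$E(f)=\operatorname{ri}\operatorname{co}\{Df(x): f\text{ is differentiable at }x\}.$$
By [11, Theorem 25.5], any dense set of points of differentiability gives the same set $E(f)$. By [11, Theorems 23.4, 23.5 and 25.6], $E(h)=\operatorname{ri}\operatorname{dom}h^*$ for a finite scalar convex function $h$. Hence
$$\{\xi A:A\in E(f)\}=\operatorname{ri}\operatorname{dom}(\xi f)^*,\qquad \xi\in C'.\tag{1}$$
Derivatives are subgradients, so $Ax-f(x)$ is bounded above for every $A\in E(f)$. By [1, Theorem 2.16], $f^*(A)\neq\emptyset$ for these $A$.

**Definition 2.1.** A convex function $f:X\to R^m$ has a *single-valued conjugate* if $f^*(A)$ consists of one point $g(A)$ for every $A\in E(f)$.

In this case $g(A)$ is the ideal supremum, that is, the least upper bound [1, Corollary 2.19]. Moreover, $g$ is convex on $E(f)$ [1, Proposition 3.5].

**Lemma 2.2.** *If $f$ has a single-valued conjugate, then*
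$$\Xi_0=\{\xi\in\Xi:\ \xi g(A)=(\xi f)^*(\xi A)\text{ for all }A\in E(f)\}$$
*is dense in $\Xi$.*

*Proof.* For $A\in E(f)$, the function
$$\delta_A(\xi)=\xi g(A)-(\xi f)^*(\xi A)=\inf_x\xi\big(g(A)+f(x)-Ax\big)$$
is nonnegative and upper semicontinuous on $\Xi$. We claim that the open set $\{\delta_A<\varepsilon\}$ is dense for every $\varepsilon>0$.

Otherwise $\delta_A\ge\varepsilon$ on an open set $U$ containing an extreme point $\xi_0$ of $B$. This point lies outside the compact set $\operatorname{co}(\Xi\setminus U)$. By separation and scaling, there is $z\in R^m$ with
$$\xi_0(z)>0,\qquad \xi(z)\le0\ \text{ on }\Xi\setminus U,\qquad \xi(z)\le\varepsilon\ \text{ on }\Xi.$$
Then $\xi(z)\le\delta_A(\xi)$ on $\Xi$, so $g(A)-z$ is an upper bound of $\{Ax-f(x)\}$. This gives $z\preceq0$, a contradiction.

By Baire's theorem, the functions $\delta_A$, with $A$ in a countable dense subset of $E(f)$, have a dense set of common zeros. For fixed $\xi$, $\delta_A(\xi)$ is continuous in $A$, being a difference of finite convex functions on $E(f)$. So these common zeros belong to $\Xi_0$. $\square$

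A *decomposition* of $f$ is an identity
$$f(x)=z_0+A_0x+Q(x,x)+\sum_{j=1}^r h_j(\pi_jx)\,c_j,\qquad r\ge0.\tag{2}$$
Here $A_0$ is linear, $Q:X\times X\to R^m$ is symmetric and bilinear, and $c_j\in R^m\setminus\{0\}$. Each $\pi_j$ is a linear map of $X$ onto a space $W_j\ne\{0\}$, and $h_j:W_j\to R$ is convex.

**Definition 2.3.** The decomposition (2) is *separated at* $\xi\in\Xi$ if

i) $\xi Q$ is positive semidefinite and $\xi(c_j)\ge0$ for all $j$;

ii) the subspace $\{\xi Q(x,\cdot):x\in X\}$ and the subspaces $\pi_j^*(W_j^*)$ with $\xi(c_j)>0$ form a direct sum in $X^*$.

We call $f$ *$\Xi$-separable* if it has a decomposition which is separated at every point of a dense subset of $\Xi$.

Condition ii) says that the class of $x$ modulo $\ker\xi Q$ and the points $\pi_jx$ with $\xi(c_j)>0$ can be prescribed independently. If i) holds on a dense set, then $Q(x,x)\in C$ and $c_j\in C$.

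Every convex quadratic map is $\Xi$-separable. When $C=R^m_+$, so is every convex function $f=\sum_j f_je_j$, since each $\xi\in\Xi$ sees only one term.

Given (2), for $v\in X$ and $y=(y_j)\in\prod W_j^*$ define
$$\Lambda(v,y)x=A_0x+2Q(v,x)+\sum_jy_j(\pi_jx)c_j.$$
When $y_j\in\operatorname{dom}h_j^*$ for all $j$, put also
$$\gamma(v,y)=Q(v,v)+\sum_jh_j^*(y_j)c_j-z_0.$$
Let $\mathcal E$ be the relative interior of the convex hull of all points $\big(x,(\nabla h_j(\pi_jx))_j\big)$ at which these gradients exist. Relative interiors commute with affine maps, so
$$\Lambda(\mathcal E)=E(f),\qquad\text{and }\mathcal E\text{ projects onto }\operatorname{ri}\operatorname{dom}h_j^*\text{ for each }j.\tag{3}$$

**Proposition 2.4.** *Let $f$ be convex with a decomposition (2). Let $v\in X$ and $y_j\in\operatorname{dom}h_j^*$ for all $j$.*

i) *If (2) is separated at $\xi$, then $(\xi f)^*(\xi\Lambda(v,y))=\xi\gamma(v,y)$.*

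ii) *If (2) is separated on a dense subset of $\Xi$, then $f^*(\Lambda(v,y))=\{\gamma(v,y)\}$. In particular, $f$ has a single-valued conjugate.*

*Proof.* We have
$$f(x)+\gamma(v,y)-\Lambda(v,y)x=Q(x-v,x-v)+\sum_j\big[h_j(\pi_jx)+h_j^*(y_j)-y_j(\pi_jx)\big]c_j.\tag{4}$$
Apply $\xi$. Each term on the right becomes nonnegative with infimum zero, and the nonzero terms depend on independent variables. This proves i).

In case ii), part i) shows that $z$ is an upper bound of $\{\Lambda(v,y)x-f(x)\}$ exactly when $\xi(z)\ge\xi\gamma(v,y)$ on the dense set. This means $z\succeq\gamma(v,y)$. The last assertion follows from (3). $\square$

## 3. QUADRATIC DIRECTIONS

In this section $V$ is a finite-dimensional space and $u:V\to R$ is convex and *superlinear*, that is, $u(x)/|x|\to\infty$ as $|x|\to\infty$. Then $u^*$ is also finite and superlinear. From now on, directional derivatives $\partial_a$ are taken in the sense of distributions. Define the subspace
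$$H(u)=\{a\in V:\partial_au\text{ is an affine function}\}.$$

**Lemma 3.1.** i) *If $u$ is a polynomial of degree at most three on every line parallel to $a$, then $a\in H(u)$.*

ii) *There is a complement $V_1$ of $H(u)$ such that*
$$u(a+x)=q(a)+u_1(x),\qquad a\in H(u),\ x\in V_1,$$
*where $q$ is a quadratic polynomial with positive definite Hessian and $H(u_1)=\{0\}$.*

iii) *If $H(u)=\{0\}$, then $H(u^*)=\{0\}$.*

*Proof.* i) Convexity excludes degree three, so
$$u(x+ta)=u(x)+t\beta(x)+t^2\alpha(x).$$
Given $x,x'$ and $0<\lambda<1$, write $x=\lambda x'+(1-\lambda)x''$. Then
$$u(x+ta)\le\lambda u(x'+ta/\lambda)+(1-\lambda)u(x'').$$
Letting $t\to\infty$ gives $\alpha(x)\le\alpha(x')/\lambda$. Letting $\lambda\uparrow1$ shows that $\alpha$ is constant. Hence $u+t\beta$ is convex for every real $t$, and $\beta=\partial_au$ is affine.

ii) For $a\in H(u)$ and $x\in V$, the derivative $b(x,a)=\partial_x\partial_au$ is a constant. The bilinear form $b$ is positive definite on $H(u)$, because $u$ is superlinear. Thus
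$$V_1=\{x:b(x,a)=0\text{ for all }a\in H(u)\}$$
is a complement of $H(u)$. The mixed derivatives between the two subspaces vanish, which gives the splitting. Finally, $H(u_1)\subseteq H(u)\cap V_1=\{0\}$.

iii) Apply ii) to $u^*$ and take conjugates. The conjugate of the quadratic summand is a quadratic summand of $u$, so $\dim H(u)\ge\dim H(u^*)$. $\square$

**Lemma 3.2.** *Suppose $H(u)=\{0\}$. There are splittings $V=\bigoplus_j W_j$ and $u(\sum_j w_j)=\sum_j h_j(w_j)$, up to an additive constant, with the following property. If $T$ is an invertible linear map of $V$, $p$ is convex, and $\nabla p=T^*\nabla u$ almost everywhere, then*
$$p\Big(\sum_j w_j\Big)=\mathrm{const}+\sum_jt_jh_j(w_j),\qquad t_j>0.$$

*Proof.* Let $\mathcal S$ be the set of linear maps $T$ with $\partial_{Ta}\partial_bu=\partial_a\partial_{Tb}u$ for all $a,b$. Write $\tau(a,b,c)=\partial_a\partial_b\partial_cu$. For $S,T\in\mathcal S$,
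$$\tau(STa,b,c)=\tau(Ta,Sb,c)=\tau(a,Sb,Tc)=\tau(Sa,b,Tc)=\tau(TSa,b,c).$$
So $(ST-TS)a\in H(u)$, and the members of $\mathcal S$ commute.

Pairing $D^2u$ with nonnegative test functions gives positive semidefinite forms. They have no common nonzero null vector, since $u$ is superlinear. A finite sum of them is therefore an inner product, and all members of $\mathcal S$ are self-adjoint for it. Hence $V$ is the direct sum of the joint eigenspaces $W_j$ of $\mathcal S$.

Let $a\in W_i$ and $b\in W_j$ with $i\ne j$. Some $T\in\mathcal S$ has different eigenvalues on these spaces, so $\partial_a\partial_bu=0$. This gives the splitting of $u$.

If $\nabla p=T^*\nabla u$, then $\partial_ap=\partial_{Ta}u$, so $T\in\mathcal S$. Let $t_j\ne0$ be its eigenvalue on $W_j$. Then $p-\sum t_jh_j$ is constant. Since $p$ is convex and $h_j$ is convex and not affine, $t_j>0$. $\square$

## 4. SINGLE-VALUED CONJUGATE MAPS

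We call $C$ *curved* if every nonempty open subset of $\Xi$ spans $(R^m)^*$. There are two main examples.

The cone $C$ is *smooth* if $m\ge3$ and $C$ has a unique supporting hyperplane at each nonzero boundary point. Then $B$ is strictly convex and $\Xi$ is its relative boundary. No open piece of this boundary is flat, so $C$ is curved. The Lorentz cones, the $\ell_p$-cones with $1<p<\infty$ (both for $m\ge3$) and the three-dimensional power cones are smooth.

The cone $C$ is *semidefinite* if it consists of all real symmetric, or all complex Hermitian, positive semidefinite matrices of a given size. Then $\Xi$ consists of the normalized functionals $z\mapsto\langle zv,v\rangle$. A form vanishing on an open set is zero, so $C$ is curved. The cones of copositive matrices and of nonnegative forms of a given even degree are curved for the same reason.

A finite convex function $h$ on $X$ has *growth of order greater than $p$* if $h=\ell+h_0\circ\pi$, where $\ell$ is linear, $\pi$ is a linear surjection, and $h_0(w)/|w|^p\to\infty$ as $|w|\to\infty$. For $p\ge1$, this implies that $\operatorname{dom}h^*$ is an affine subspace. For $p=4/3$, it also implies $h^*(y)=o(|y|^4)$ on that subspace.

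**Definition 4.1.** The pair $(C,f)$ satisfies *condition* (G) if $C$ is curved and, for all $\xi$ in some nonempty open set $O\subseteq\Xi$, the function $\xi f$ has growth of order greater than $p$. Here $p=1$ if $C$ is smooth or semidefinite, and $p=4/3$ otherwise.

In the next three lemmas, $f$ is convex, satisfies (G) and has a single-valued conjugate $g$.

Translating $x$ and subtracting an affine map affects none of these properties, nor $\Xi$-separability. So we assume $f(0)=0$ and $Df(0)=0$. Then $E=E(f)$ is open in the linear span $Y$ of the derivatives of $f$. For $\xi\in O$, put
$$V_\xi=\{\xi A:A\in Y\},\qquad K_\xi=\{A\in Y:\xi A=0\}.$$
By (1) and (G), the map $A\mapsto\xi A$ sends $E$ onto $V_\xi=\operatorname{dom}(\xi f)^*$. Let $k_\xi$ be the restriction of $(\xi f)^*$ to $V_\xi$. It is superlinear, because $\xi f$ is finite.

We replace $O$ by its open subset on which $\dim V_\xi$ is largest. Then $V_\xi$ and $K_\xi$ depend continuously on $\xi\in O$.

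**Lemma 4.2.** *For $\xi\in O$ and $A\in E$, one has $\xi g(A)=k_\xi(\xi A)$. Consequently $\partial_\kappa(\xi g)=0$ for $\kappa\in K_\xi$.*

*Proof.* By Lemma 2.2, it suffices to show that $\sup_x\xi(Ax-f(x))$ is continuous in $\xi\in O$.

Fix $\xi_0\in O$ and a complement $X_0$ of $V_{\xi_0}^\perp$ in $X$. It is a complement of $V_\xi^\perp$ for all $\xi$ in a compact neighbourhood $U\subseteq O$ of $\xi_0$. The function $\xi(A-f)$ is invariant under translations by $V_\xi^\perp$, so the supremum may be taken over $X_0$.

For $\xi\in U$ and unit vectors $d\in X_0$, the quotient $\xi f(td)/t$ increases to infinity with $t$. By Dini's argument, the divergence is uniform in $(\xi,d)$. The supremum may therefore be taken over a ball of $X_0$ independent of $\xi\in U$, and continuity follows. $\square$

The next lemma is where the shape of the cone enters.

**Lemma 4.3.** *If $\xi,\eta\in O$ and $\kappa\in K_\xi$, then $\eta\kappa\in H(k_\eta)$.*

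*Proof.* Whenever $\xi_i\in O$ tends to $\xi$, we can choose $\kappa_i\in K_{\xi_i}$ tending to $\kappa$. We use this to show that a power of $\partial_\kappa$ annihilates $g$.

*Smooth cones.* By convexity and Lemma 4.2, the distribution $\partial_{\kappa_i}^2g$ maps nonnegative test functions into $C\cap\ker\xi_i$. This set is a ray whenever $B$ has a unique supporting hyperplane at $\xi_i$, which holds for a dense set of $\xi_i$. Distinct such functionals give distinct rays, since $C$ is smooth. Choose two of them, $\xi_1\ne\xi_2$, near $\xi$. Then $\partial_{\kappa_1}^2\partial_{\kappa_2}^2g$ takes its values in each of two distinct lines, so it vanishes. In the limit, $\partial_\kappa^4g=0$.

*Semidefinite cones.* Write $\xi(z)=\langle zv,v\rangle$ and fix a vector $w$. Take three distinct small real numbers $t_i$, and let $\xi_i\in O$ correspond to $v+t_iw$. By Lemma 4.2,
$$t\mapsto\big\langle(\partial_{\kappa_1}\partial_{\kappa_2}\partial_{\kappa_3}g)(v+tw),\,v+tw\big\rangle$$
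vanishes at $t_1,t_2,t_3$. It is a polynomial of degree at most two with distributions as coefficients, so its coefficient of $t^2$ is zero. In the limit, $\langle(\partial_\kappa^3g)w,w\rangle=0$. As $w$ is arbitrary, $\partial_\kappa^3g=0$.

*Other curved cones.* Choose a basis $\xi_1,\dots,\xi_m\in O$ of $(R^m)^*$ near $\xi$. The operator $\partial_{\kappa_1}\cdots\partial_{\kappa_m}$ annihilates every $\xi_ig$, and hence $g$. In the limit, $\partial_\kappa^mg=0$.

Since $g$ is continuous, in each case it is a polynomial on every segment of $E$ parallel to $\kappa$. The map $A\mapsto\eta A$ sends the open set $E$ onto $V_\eta$. By Lemma 4.2, $k_\eta$ is locally, and therefore globally, a polynomial on every line of $V_\eta$ parallel to $\eta\kappa$. The degree is at most three in the first two cases. The same holds in the third case, because $k_\eta(y)=o(|y|^4)$. Now apply Lemma 3.1 i). $\square$

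We next use the fact that the scalarizations $\eta f$ come from one vector function.

**Lemma 4.4.** *There are a linear surjection $\pi=(\pi_j):X\to\bigoplus_jW_j$ and superlinear convex functions $h_j:W_j\to R$, with $H(h_j)=\{0\}$, such that*
$$\eta f=q_\eta+\sum_jt_j(\eta)\,h_j\circ\pi_j\qquad\text{for every }\eta\in O.\tag{5}$$
*Here $t_j(\eta)>0$, and $q_\eta$ is a convex polynomial of degree at most two. The range of its Hessian meets the range of $\pi^*$ only at zero.*

*Proof.* Put
$$N_\eta=\{A\in Y:\eta A\in H(k_\eta)\},$$
and write $[A]_\eta$ for the class of $A$ in $Y/N_\eta$. Lemma 4.3 says that
$$K_\xi\subseteq N_\eta\qquad\text{for all }\xi,\eta\in O.\tag{6}$$

Split $k_\eta$ along $V_\eta=H(k_\eta)\oplus R_\eta$ as in Lemma 3.1 ii). Taking the $R_\eta$-component of $\eta A$ defines an isomorphism $J_\eta:Y/N_\eta\to R_\eta\subseteq X^*$. Its adjoint $P_\eta:X\to(Y/N_\eta)^*$ is onto. Conjugating the splitting gives
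$$\eta f(x)=q_\eta(x)+u_\eta(P_\eta x).\tag{7}$$
The function $u_\eta$ is finite, convex and superlinear, and $H(u_\eta)=\{0\}$ by Lemma 3.1 iii). The function $q_\eta$ is a convex quadratic polynomial whose gradient takes values in $H(k_\eta)$. Its Hessian maps $\ker P_\eta=R_\eta^\perp$ onto $H(k_\eta)$. Differentiating (7) and taking $R_\eta$-components, we obtain
$$[Df(x)]_\eta=\nabla u_\eta(P_\eta x)\qquad\text{for almost every }x.\tag{8}$$

We claim that $N_\eta$ does not depend on $\eta$. Let $\xi,\eta\in O$ and $A\in N_\xi$. Choose $a\in\ker P_\xi$ with $\partial_a\nabla q_\xi=\xi A$. By (7), $\partial_a(\xi Df)=\xi A$. So the $Y$-valued distribution $\partial_aDf-A$ takes values in $K_\xi$. By (6), $\partial_a[Df]_\eta$ is the constant $[A]_\eta$. By (8), it follows that $P_\eta a\in H(u_\eta)=\{0\}$, and then that $[A]_\eta=0$. Thus $N_\xi\subseteq N_\eta$, and the claim follows by symmetry.

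Write $N$ for the common space, and put $W=(Y/N)^*$. By (8) and $H(u_\eta)=\{0\}$,
$$\ker P_\eta=\{a\in X:\partial_a[Df]=0\},$$
which is also independent of $\eta$. Fix $\eta_0\in O$, and put $\pi=P_{\eta_0}$ and $u=u_{\eta_0}$. Then $P_\eta=T_\eta\pi$ for an invertible linear map $T_\eta$ of $W$. By (8),
$$\nabla(u_\eta\circ T_\eta)=T_\eta^*\nabla u\qquad\text{almost everywhere.}$$
Lemma 3.2 and (7) now give (5), after a constant is absorbed into $q_\eta$. The last assertion holds because the two ranges are $H(k_\eta)$ and $R_\eta$. $\square$

We can now prove the classification.

**Theorem 4.5.** *Let $f:R^n\to R^m$ be convex, and let $(C,f)$ satisfy condition* (G). *Then $f$ has a single-valued conjugate if and only if $f$ is $\Xi$-separable. In that case the conjugate is given on $E(f)$ by*
$$f^*(\Lambda(v,y))=\Big\{Q(v,v)+\sum_jh_j^*(y_j)c_j-z_0\Big\}.$$

*Proof.* Sufficiency and the formula are contained in Proposition 2.4. For necessity we start from (5).

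The functions $h_j\circ\pi_j$ are linearly independent modulo polynomials of degree at most two. Indeed, they depend on independent variables and $H(h_j)=\{0\}$. The class of $\eta f$ modulo such polynomials is linear in $\eta$, and $O$ spans $(R^m)^*$. Hence there are nonzero vectors $c_j$ with $t_j(\eta)=\eta(c_j)$ on $O$, and $f-\sum_j(h_j\circ\pi_j)c_j$ is a polynomial of degree at most two.

This gives a decomposition (2). By Lemma 4.4, it is separated at every point of $O$. We show that it is separated at every point of the dense set $\Xi_0$ of Lemma 2.2.

The set $\mathcal E$ in (3) is open in $X\times\prod W_j^*$. Otherwise there would be a nontrivial affine relation between $x$ and the gradients $\nabla h_j(\pi_jx)$, and this would give a nonzero element of some $H(h_j)$. Since $h_j$ is superlinear, $\mathcal E$ projects onto the whole of $W_j^*$.

By Lemma 4.2 and Proposition 2.4 i), $\eta g\circ\Lambda=\eta\gamma$ on $\mathcal E$ for all $\eta\in O$. As $O$ spans $(R^m)^*$, we get $g\circ\Lambda=\gamma$ on $\mathcal E$. Thus, for $\xi\in\Xi_0$,
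$$\xi Q(v,v)+\sum_j\xi(c_j)h_j^*(y_j)-\xi(z_0)=(\xi f)^*(\xi\Lambda(v,y)),\qquad(v,y)\in\mathcal E.\tag{9}$$
The right side is convex, so $\xi Q$ is positive semidefinite. If $\xi(c_j)<0$, then $h_j^*$ would be locally concave everywhere, and hence affine. This is impossible, since $h_j^*$ is superlinear. Condition i) of Definition 2.3 follows.

For condition ii), suppose that
$$2\xi Q(v',\cdot)+\sum_j\xi(c_j)\pi_j^*y_j'=0.$$
Then (9) is constant along the direction $(v',y')$. Its summands on the left are convex, so each is affine along this direction. For the first summand this gives $\xi Q(v',v')=0$, and hence $\xi Q(v',\cdot)=0$. If $\xi(c_j)>0$, it shows that $h_j^*$ is everywhere affine along $y_j'$, so $y_j'=0$. The sum in condition ii) is therefore direct. $\square$

**Remark 4.6.** For a curved cone, the functionals $\xi$ with $\xi(c_j)>0$ for all $j$ form an open dense subset of $\Xi$. So the scalar terms of a $\Xi$-separable function always depend on mutually independent variables. The quadratic term may share variables with them, as it does in the example of the introduction. We do not know whether the exponent $4/3$ in (G) can be replaced by $1$ for all curved cones.

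## 5. ATTAINMENT AND COUNTEREXAMPLES

We say that the conjugate of $f$ is *attained* if every $A\in E(f)$ is a subgradient of $f$ at some point. A cone is *spectrahedral* if it has the form $\{\xi:M(\xi)\text{ is positive semidefinite}\}$ for a linear map $M$ into the real symmetric matrices of some size.

**Corollary 5.1.** *For a curved cone $C$, the following are equivalent.*

i) *For some $n$, there is a convex $f:R^n\to R^m$ satisfying* (G) *whose conjugate is single-valued but not attained.*

ii) *There is a linear map $M$ from $(R^m)^*$ into the real symmetric matrices of some size $d\ge1$ which is positive definite on $\operatorname{int}C'$ and singular on $\Xi$.*

*If $C$ is smooth, these conditions hold if and only if $C'$ is spectrahedral.*

*Proof.* Suppose that ii) fails, and let $f$ satisfy (G) and have a single-valued conjugate. Take the decomposition given by Theorem 4.5, and put $X_0=\{x:Q(x,\cdot)=0\}$. For $\xi\in\operatorname{int}C'$, the form $\xi Q$ is positive definite on $X/X_0$. Since ii) fails, $\ker\xi Q=X_0$ on a nonempty open subset of $\Xi$.

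In this subset choose $\xi$ at which the decomposition is separated and all $\xi(c_j)$ are positive. Let $(v,y)\in\mathcal E$. By (3) and separation, there is $x$ with $x-v\in X_0$ and $y_j\in\partial h_j(\pi_jx)$ for all $j$. The right side of (4) vanishes at this $x$. So the conjugate is attained.

Conversely, assume ii). On the space of real $d\times d$ matrices, define
$$\xi Q(x,x)=\operatorname{tr}\big(x^TM(\xi)x\big),\qquad f(x)=Q(x,x)+(\operatorname{tr}x)^4e.$$
For $\xi\in\Xi$, choose $w\ne0$ with $M(\xi)w=0$. The matrix $ww^T$ lies in $\ker\xi Q$ and has nonzero trace. So the decomposition is separated at every $\xi\in\Xi$. It follows that (G) holds and that the conjugate is single-valued.

Here $\mathcal E$ is the whole space. For $(v,y)=(0,1)$, the first term on the right of (4) vanishes only at $x=0$, where the second does not. Thus $\Lambda(0,1)\in E(f)$ is not a subgradient.

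If $C$ is smooth, then $\Xi$ generates the boundary of $C'$, so ii) implies that $M$ defines $C'$. Conversely, a pencil defining $C'$ satisfies ii) once the common kernel of its matrices is removed. $\square$

The growth condition in (G) cannot be replaced by growth of $|f|$.

**Example 5.2.** Let $C$ be the real $3\times3$ semidefinite cone, and let $d_1,d_2,d_3$ be the diagonal matrix units. For $x\in R^3$, put
$$f(x)=xx^T+s(x),\qquad s(x)=|x_1|d_1+|x_2|d_2+|x_1+x_2|d_3.$$
The trace of $f$ is strongly convex. Every $A\in E(f)$ has the form $Ax=vx^T+xv^T+Sx$, where $S$ is linear, does not involve $x_3$, and satisfies $Sx\preceq s(x)$. Hence $Ax-f(x)\preceq vv^T$.

If $w_3\ne0$, choose $x=(0,0,x_3)$ with $w^Tx=w^Tv$. The two sides of the last inequality then agree as quadratic forms at $w$. So $vv^T$ is the ideal supremum, and the conjugate is single-valued.

Suppose that $f$ were $\Xi$-separable. By Remark 4.6, the ranges of the $\pi_j^*$ would form a direct sum. The derivative of $f$ jumps across the planes $x_1=0$, $x_2=0$ and $x_1+x_2=0$, with values in the lines spanned by $d_1$, $d_2$ and $d_3$ respectively. A term $h_j\circ\pi_j$ is differentiable at almost every point of a plane unless the normal of that plane lies in the range of $\pi_j^*$. So each jump comes from exactly one term, and the three terms are different. But the three normals are linearly dependent, a contradiction.

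Some hypothesis on the cone is also needed, even for smooth and strongly convex functions.

**Proposition 5.3.** *There are a polyhedral cone $C\subseteq R^8$ and a $C^\infty$ convex function $f:R^2\to R^8$ with a single-valued conjugate, such that every $\xi f$, $\xi\in\Xi$, is strongly convex with bounded Hessian, but $f$ is not $\Xi$-separable.*

*Proof.* Let $\mu=(1,-2,1)$. Identify $R^8$ with
$$Z=\Big\{z\in R^{3\times3}:\sum_{i,j}\mu_i\mu_jz_{ij}=0\Big\}.$$
Let $C$ consist of the matrices in $Z$ with nonnegative entries, and let $e$ be the matrix of ones. The only linear relation among the nine entries has at least four coefficients of each sign. So $\Xi$ consists of all nine coordinate functionals.

Put $s_i=i/4$ for $i=1,2,3$, and define linear forms on $R^2$ by
$$\lambda_i(x)=x_1+s_ix_2,\qquad\rho_j(x)=s_jx_1+x_2.$$
Then $\sum\mu_i\lambda_i=\sum\mu_j\rho_j=0$. For small $\varepsilon>0$, consider the curves
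$$\sigma(a)=(a,\varepsilon\sin a),\qquad\tau(b)=(\varepsilon\sin b,b).$$
The map $(a,b)\mapsto\sigma(a)+\tau(b)$ is a diffeomorphism of $R^2$, and $\rho_j\sigma$ and $\lambda_i\tau$ are diffeomorphisms of $R$. Define functions $U_{ij}$ and $V_{ij}$, vanishing at zero, by
$$U_{ij}'(\rho_j\sigma(a))=\lambda_i\sigma(a),\qquad V_{ij}'(\lambda_i\tau(b))=\rho_j\tau(b).$$
They satisfy
$$\sum_i\mu_iU_{ij}=0\ \text{ for each }j,\qquad\sum_j\mu_jV_{ij}=0\ \text{ for each }i.\tag{10}$$
Set
$$k_{ij}(\alpha,\beta)=U_{ij}(\alpha)+\alpha\beta+V_{ij}(\beta),\qquad f_{ij}(x)=k_{ij}^*(\lambda_ix,\rho_jx).$$
The Hessian of $k_{ij}$ has off-diagonal entries $1$ and diagonal entries
$$\frac{1+\varepsilon s_i\cos a}{s_j+\varepsilon\cos a},\qquad\frac{1+\varepsilon s_j\cos b}{s_i+\varepsilon\cos b}.\tag{11}$$
Since $s_is_j<1$, it is bounded and uniformly positive definite for small $\varepsilon$. So $f_{ij}$ is smooth and strongly convex, with bounded Hessian.

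For $x=\sigma(a)+\tau(b)$, we have $\nabla k_{ij}(\rho_j\sigma(a),\lambda_i\tau(b))=(\lambda_ix,\rho_jx)$. Therefore
$$Df_{ij}(x)=\rho_j(\sigma(a))\,\lambda_i+\lambda_i(\tau(b))\,\rho_j.$$
It follows that $\sum\mu_i\mu_jDf_{ij}=0$. As $f_{ij}(0)=0$, the function $f=(f_{ij})$ takes values in $Z$.

Every $A\in E(f)$ has entries $A_{ij}=\rho_j(v)\lambda_i+\lambda_i(w)\rho_j$ for some $v,w\in R^2$. The entrywise supremum of $Ax-f(x)$ is the matrix with entries
$$U_{ij}(\rho_jv)+\rho_j(v)\lambda_i(w)+V_{ij}(\lambda_iw).$$
By (10), this matrix lies in $Z$. It is therefore the ideal supremum, and the conjugate is single-valued.

Suppose that a decomposition were separated at all nine coordinates. The two entries (11) are nonconstant and vary independently, so the Hessians of $k_{ij}$ span all symmetric $2\times2$ matrices. Hence $k_{ij}$ is neither quadratic nor a sum of functions of two independent linear forms. The same is then true of $f_{ij}$. So, up to an affine function, $f_{ij}$ is the $(i,j)$ entry of a single term $h(\pi x)c$ with $\pi$ bijective. By separation, $f_{i'j'}$ is likewise a multiple of $h\circ\pi$, up to an affine function, whenever $c_{i'j'}\ne0$.

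However, as $\varepsilon\to0$,
$$D^2f_{ij}(0)\to\begin{pmatrix}s_j&s_is_j\\s_is_j&s_i\end{pmatrix},$$
and these nine matrices are pairwise nonproportional. For small $\varepsilon$, the matrix $c$ thus has exactly one nonzero entry. This contradicts $c\in Z$. $\square$

We do not obtain a classification for polyhedral cones.

## 6. CONJUGATE DUALITY

Let $f:X\to R^m$ be convex. Given $A\in E(f)$, points $a_1,\dots,a_k\in X$ and positive weights $w_i$ with sum one, consider the location problem
$$(P)\qquad\min\ F(x)=\sum_iw_if(x+a_i)-Ax,\qquad x\in X.$$
Perturb it by
$$\Phi(x,b)=\sum_iw_if(x+a_i+b_i)-Ax,\qquad b=(b_i)\in X^k.$$
Following [1, Section 5], the conjugate dual is
$$(D^*)\qquad\max\ -\Phi^*(0,\Theta),\qquad\Theta\in L(X^k,R^m).$$
Taking $b=0$ in the definition of $\Phi^*$ shows that every dual value is a lower bound of $F$.

We say that *strong duality* holds if $F(X)$ has a greatest lower bound and this bound is a dual value. It is then the ideal maximum of $(D^*)$. Unlike the condition in [1, Theorem 5.2], this does not require $(P)$ to have an ideal solution.

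**Theorem 6.1.** *If $f$ is $\Xi$-separable, then strong duality holds for all the problems $(P)$. If $(C,f)$ satisfies* (G), *the converse is also true.*

*Proof.* For the converse, take $k=1$ and $a_1=0$. Strong duality then says that $Ax-f(x)$ has an ideal supremum for every $A\in E(f)$, and Theorem 4.5 applies.

Now let $f$ be $\Xi$-separable. By (3), $A=\Lambda(v,y)$ with $y_j\in\operatorname{ri}\operatorname{dom}h_j^*$. The conjugate of the scalar function
$$s\mapsto\sum_iw_ih_j(s+\pi_ja_i)$$
has domain $\operatorname{dom}h_j^*$ by [11, Theorem 16.4]. So $y_j$ is a subgradient of this function at some point $s_j$. By the scalar sum rule, there are
$$y_j^i\in\partial h_j(s_j+\pi_ja_i)\qquad\text{with}\qquad\sum_iw_iy_j^i=y_j.$$
Put $\bar a=\sum w_ia_i$ and $v_i=v+a_i-\bar a$. Let $A_i=\Lambda(v_i,y^i)$ and $\gamma_i=\gamma(v_i,y^i)$. Then $\sum w_iA_i=A$.

Define $\Theta b=\sum w_iA_ib_i$. In the independent variables $x_i=x+a_i+b_i$,
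$$\Theta b-\Phi(x,b)=\sum_iw_i\big[A_ix_i-f(x_i)-A_ia_i\big].$$
By Proposition 2.4 and [1, Proposition 2.22],
$$-\Phi^*(0,\Theta)=\{d\},\qquad d=\sum_iw_i(A_ia_i-\gamma_i).$$
In particular $d$ is a lower bound of $F$, and
$$F(x)-d=\sum_iw_i\big[f(x+a_i)+\gamma_i-A_i(x+a_i)\big].$$

Let the decomposition be separated at $\xi$. Choose $x$ with $x+\bar a-v\in\ker\xi Q$ and $\pi_jx=s_j$ whenever $\xi(c_j)>0$. By (4), $\xi F(x)=\xi(d)$. Every lower bound $z$ of $F$ therefore satisfies $\xi(z)\le\xi(d)$ on a dense subset of $\Xi$. Hence $z\preceq d$, and $d$ is the greatest lower bound. $\square$
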